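# Scaling Laws for the Number of Tokens a Transformer Attends to on Intrinsically Low-dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing theory explains how the error of a transformer scales with model size and data size through the intrinsic dimension $d$ of the data. The networks in that theory use ReLU attention, whose weights can vanish exactly. They therefore consume a third resource: the number $k$ of input tokens that receive any attention. We determine the worst-case scaling law in $k$ for $\beta$-Hölder regression with $L$ attention blocks. If the attended positions are fixed, the squared error is of order $k^{-2\beta/d}$ at every depth. If they are computed from previously attended tokens, it is of order $k^{-2\beta L/d}$. If attention is unrestricted, it is of order $k^{-2\beta L/\min(d,2)}$, up to a logarithmic factor. Thus depth multiplies the exponent, and content-dependent keys cap the effective dimension at two. None of these rates depends on the context length. The lower bounds hold for transformers of any width, number of heads and precision.

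## 1 Introduction

Transformers (Vaswani et al., 2017) are applied to increasingly long inputs, and their test loss follows power laws in the model size and the data size (Kaplan et al., 2020). Havrilla and Liao (2024) connected these laws to the geometry of data. For $\beta$-Hölder functions on a $d$-dimensional manifold in $\mathbb R^D$, they proved squared error bounds with model exponent $\alpha_N=2\beta/d$ and data exponent $\alpha_D=2\beta/(2\beta+d)$.

Their networks store each coordinate of $x\in\mathbb R^D$ in its own token, so $D$ is the context length. They also replace softmax by ReLU, which allows a head to ignore a token completely. Their Interaction Lemma uses this to build heads that attend to one prescribed position, and their construction assigns such heads to all $D$ input tokens. Yet the data have only $d$ degrees of freedom. This raises a question:

*How many input tokens must a transformer attend to, and what does it gain by choosing them according to content?*

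We assume no sparsity of the data or the target. The information may be spread evenly over the context, or concentrated at positions that move with the input.

**Attention Scaling Law:** Let $k$ be the expected number of input tokens that receive attention, summed over $L$ attention blocks. Theorem 1 shows that the worst-case squared error is $k^{-\alpha_K+o(1)}$, with the following exponents.

| Choice of the attended tokens | $\alpha_K$ |
|---|---|
| Fixed in advance | $2\beta/d$ |
| Computed from previously attended tokens | $2\beta L/d$ |
| Unrestricted | $2\beta L/\min(d,2)$ |

**Approximation Theory:** In Theorem 2, we construct transformers of polynomial size that attain these rates. In the unrestricted construction, each token compares its value with a shared estimate of the input. It attracts attention with probability roughly proportional to the squared discrepancy. The intrinsic dimension then enters only through a constant factor.

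**Lower Bounds:** We bound the error of every ReLU-attention transformer, including those in which input tokens query one another. The proof hides a chain of pointers among decoys that look nearly independent to any pair of tokens. There are few enough decoy patterns to keep the data $d$-dimensional.

Our contributions are:

- Matching exponents for the three kinds of attention, at every depth and intrinsic dimension.
- A proof that, for $d\ge3$, the unrestricted exponent is unchanged on smooth spheres of bounded distortion.
- An exponential law at unlimited depth, and an exponential separation between $L$ and $L+1$ attention blocks.

Section 2 presents the main theory and Section 3 its consequences for scaling laws. Related work is in Section 4, and Section 5 concludes. Notation and proofs are in Appendices A–E.

## 2 Transformer Approximation Theory under an Attention Budget

### 2.1 Transformer Neural Networks

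We use the architecture of Havrilla and Liao (2024), with the input embedding used in their constructions.

**Definition 1 (Transformer).** An input $x\in\mathbb R^D$ is embedded as $l>D$ tokens $h_1,\dots,h_l$. For $j\le D$, the *input token* $h_j$ has first entry $x^j$. All other entries, and all entries of the remaining *hidden tokens*, are zero. A fixed positional encoding is then added. Each block performs the simultaneous update

$$h_i\leftarrow h_i+\sum_{\text{heads}}\sum_{j=1}^l\sigma\big(\langle W_Qh_i,W_Kh_j\rangle\big)W_Vh_j,\qquad \sigma(t)=\max(t,0),$$

followed by a residual tokenwise ReLU feed-forward network (FFN). The output $\mathrm T(x)$ is the first entry of the last token. A block with at least one head is an *attention block*.

**Definition 2 (Attention Budget).** Input token $j$ is *read* in a block if some token $i\ne j$ gives it nonzero weight in some head. Let $S_r(x)$ be the set of input tokens read in the $r$th attention block. The *budget* of $\mathrm T$ under a distribution $Q$ is

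$$\mathbb E_{x\sim Q}\sum_r|S_r(x)|.$$

We call $\mathrm T$ *static* if the sets $S_r$ do not depend on $x$. We call it *addressed* if each $S_r(x)$ is determined by the earlier sets $S_1(x),\dots,S_{r-1}(x)$ and the values of $x$ on them.

Self-attention of a token, attention to hidden tokens and all FFN computations are free.

### 2.2 Assumptions

**Assumption 1 (Intrinsic dimension).** The compact set $\mathcal M\subset\mathbb R^D$ has diameter at most $1$. For all $R\ge r>0$, every $r$-separated subset of $\mathcal M$ contained in a ball of radius $R$ has at most $A(R/r)^d$ points. Here $d>0$ and $A\ge1$.

**Assumption 2 (Target function).** The function $f:\mathcal M\to[-1,1]$ satisfies $|f(x)-f(y)|\le\|x-y\|^\beta$, where $0<\beta\le1$.

After rescaling, every compact smooth $d$-dimensional submanifold satisfies Assumption 1 for some $A$. We use no lower bound on its reach.

### 2.3 Attention Scaling Theory

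Define

$$\mathcal E_{\rm all}(k,L)=\sup_{D,\mathcal M,Q,f}\ \inf_{\mathrm T}\ \|\mathrm T-f\|_{L^2(Q)}^2 .$$

The supremum is over all $D$, all $\mathcal M$ and $f$ satisfying the assumptions, and all distributions $Q$ on $\mathcal M$. The infimum is over transformers of any size with at most $L$ attention blocks and budget at most $k$. Restricting the infimum to static or addressed transformers defines $\mathcal E_{\rm stat}$ and $\mathcal E_{\rm addr}$.

**Theorem 1.** *For every $d>0$ there is $A_0(d)$ with the following property. Let $A\ge A_0(d)$, $0<\beta\le1$ and $L\in\mathbb N$. For all $k\ge2$,*

$$\mathcal E_{\rm stat}(k,L)\asymp k^{-2\beta/d},\qquad \mathcal E_{\rm addr}(k,L)\asymp k^{-2\beta L/d}.$$

*If $d<2$, then $\mathcal E_{\rm all}(k,L)\asymp k^{-2\beta L/d}$. If $d\ge2$, then*

$$k^{-\beta L}(\log k)^{-2\beta L/d}\ \lesssim\ \mathcal E_{\rm all}(k,L)\ \lesssim\ k^{-\beta L}.$$

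*The constants depend only on $d,A,\beta,L$.*

Theorem 1 is proved in Appendix C.2. Its upper bounds come from Theorem 2 below. Its lower bounds use finite sets with context length $O(k^L)$. These sets can be placed on smooth manifolds.

### 2.4 Transformer Approximation Theory

**Theorem 2.** *Let $\mathcal M$ and $f$ satisfy Assumptions 1 and 2, and let $Q$ be a distribution on $\mathcal M$. For all $L\in\mathbb N$ and $\epsilon\in(0,1)$, squared error at most $C\epsilon^2$ in $L^2(Q)$ is attained by each of the following:*

*(a) a transformer with budget at most $C(1+d+\log A)\,L\,\epsilon^{-2/(\beta L)}$, where $C$ is an absolute constant;*

*(b) an addressed transformer with budget at most $C\epsilon^{-d/(\beta L)}$, where $C=C(d,A,L)$.*

*Both have $L$ attention blocks, one head per attention block and one hidden token. For fixed $d,A,\beta,L$, their sizes are polynomial in $D$ and $1/\epsilon$.*

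Theorem 2 is proved in Appendix B.3. All tokens share an estimate $c\in\mathcal M$ of the input, and each attention block refines it. The key step in (a) is the following lemma, proved in Appendix B.1.

**Lemma 1 (Refinement by content).** *Let $c\in\mathcal M$ and $\delta>0$, and let $\mathcal N$ be a maximal $\delta$-separated subset of $\mathcal M$. Put $m=\lceil5(d+2)+\log_2A\rceil+1$. There is a randomized rule that selects a set $S$ of tokens, deciding whether $j\in S$ without using any coordinate of $x$ except $x^j$. From $S$ and $(x^j)_{j\in S}$ it computes $\hat x\in\mathcal N$. For every $x\in\mathcal M$,*

$$\mathbb E\|\hat x-x\|^2\le324\,\delta^2,\qquad \mathbb E|S|\le2m\left(\frac{\|x-c\|^2}{\delta^2}+1\right).$$

A poor estimate $c$ increases the cost but does not affect the accuracy bound. Errors therefore do not accumulate across blocks.

### 2.5 Lower Bounds on Smooth Manifolds

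**Theorem 3.** *Let $d\in\mathbb N$ and $0<d'<d$. The lower bounds of Theorem 1, with $d'$ in place of $d$, hold when $\mathcal M$ ranges over images of the sphere $\mathbb S^d$ under smooth embeddings with bi-Lipschitz constant at most $C(d,d')$. These images can be taken to satisfy Assumption 1 with dimension $d$ and $A=A(d,d')$.*

Theorem 3 is proved in Appendix C.3. For $d\ge3$, take $d'=2$. The worst-case error of unrestricted attention on these spheres then lies between constant multiples of $(k\log k)^{-\beta L}$ and $k^{-\beta L}$.

## 3 Consequences for Scaling Laws

**Dependence on the intrinsic dimension.** The static exponent $2\beta/d$ coincides with $\alpha_N$. Havrilla and Liao (2024) report intrinsic dimensions of roughly $13$ to $20$ for embedded text. For illustration, $d=16$ and $\beta=1$ give attention exponents $1/8$, $L/8$ and $L$. For $d>2$, unrestricted attention has a strictly larger exponent than addressed attention. For $d\le2$ the two exponents agree.

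**Unlimited depth.** When depth is free, the power law becomes an exponential law.

**Corollary 1.** *For $A\ge A_0(d)$ and $k\ge2$,*

$$c_d\,2^{-16\beta k/d}\le\mathcal E_{\rm all}(k,\infty)\le C\exp\left(-\frac{c\,\beta k}{1+d+\log A}\right),$$

*where $c,C>0$ are absolute constants and $c_d>0$ depends only on $d$.*

Thus, in the worst case, accuracy $\epsilon$ costs $\Theta(\log(1/\epsilon))$ tokens.

**The value of one more block.** A single block can reduce the required budget exponentially.

**Corollary 2.** *Fix $d,L$ and $A\ge A_0(d)$. For every $k\ge2$ there is an admissible problem with $\mathrm{Var}_Q(f)>0$ and the following properties. Every transformer with $L$ attention blocks and budget $k$ has squared error at least $\mathrm{Var}_Q(f)/2$. An addressed transformer with $L+1$ attention blocks and budget $O(\log k)$ has zero error.*

Both corollaries are proved in Appendix C.4.

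## 4 Related Work

Closest to our setting are Havrilla and Liao (2024), the extension to noisy manifolds by Shen et al. (2025), and the two-block softmax construction of Shi and Liao (2026). All three process every input coordinate. He et al. (2026) prove approximation lower bounds through VC dimension, and Yang et al. (2026) give nearly tight VC bounds. Those arguments constrain network size, whereas our lower bounds allow arbitrary size.

Sparse attention patterns are universal when all tokens can influence one another (Yun et al., 2020; Zaheer et al., 2020). Edelman et al. (2022) and Takakura and Suzuki (2023) study targets for which a few tokens are assumed to be the important ones. Dense random measurements embed manifolds in few dimensions (Eftekhari and Wakin, 2015), but each measurement reads every coordinate. Fixed sets of coordinates for nonlinear models are studied by Otto and Rowley (2021) and Trunschke (2022). The sample bounds of the latter depend on a coherence-type quantity. Our static upper bound is a direct consequence of the sampling theorem of Dolbeault and Cohen (2022). We are not aware of earlier rates for addressed or unrestricted attention.

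Our proofs use several known tools. Lemma 1 combines threshold sampling (Duffield et al., 2005; Daliri et al., 2024) with estimation by pairwise tests (Birgé, 2006; Lugosi and Mendelson, 2019). Lemma 2 uses the metric median of Nemirovski and Yudin (see Hsu and Sabato, 2016). Pointer chasing is the standard source of round lower bounds (Nisan and Wigderson, 1993). Sanford et al. (2024) and Chen et al. (2024) study related tasks for transformers of limited width and precision. Our decoys form an almost pairwise independent sample space (Naor and Naor, 1993), and Theorem 3 uses the outer extension device of Mahabadi et al. (2018).

## 5 Conclusion

**Conclusion.** On intrinsically low-dimensional data, the number of tokens a transformer must attend to can be bounded independently of the context length. We determined the exponent of the resulting scaling law. Depth multiplies it when attention is adaptive, and content-dependent keys replace $d$ by $\min(d,2)$.

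**Limitations and Broader Impact.** The budget counts tokens whose values are communicated. It does not count the evaluation of attention scores. Our constructions have no bound on weight magnitude, and we do not show that they simultaneously attain $\alpha_N$. A logarithmic gap remains for unrestricted attention when $d\ge2$. The hard distributions have finite support, and the reach of the hard spheres is not bounded below uniformly in $k$. Stronger regularity may allow faster rates. The results may inform the design of sparse attention, but we have not tested whether trained models follow them.

## A Notation

We write $x^j$ for the $j$th coordinate of $x$, $\|\cdot\|$ for the Euclidean norm, and $e_j$ for the $j$th basis vector. Balls $B(c,R)$ are closed. A set is $r$-separated if distinct points are at distance at least $r$. A maximal $r$-separated subset of a set comes within $r$ of every point of that set. The *state* of a token is its current vector $h_i$. Ties in minimizations are broken by a fixed order.

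## B Proof of Transformer Approximation Theory

### B.1 Proof of Lemma 1

**Step 1: Sampling.** Let $p_j$ be the smallest element of $\{1,\frac12,\frac14,\dots\}$ that is at least

$$\min\left\{1,\ \frac{(x^j-c^j)^2}{\delta^2}+\frac1D\right\}.$$

Draw independent uniform variables $u_{s,j}\in[0,1)$ for $s\le m$ and $j\le D$. Select $j$ if $u_{s,j}<p_j$ for some $s$. Then

$$\mathbb E|S|\le m\sum_jp_j\le2m\left(\frac{\|x-c\|^2}{\delta^2}+1\right).$$

The selected tokens determine the vectors $Y_1,\dots,Y_m$ given by

$$Y_s^j=c^j+\frac{x^j-c^j}{p_j}\,\mathbf 1\{u_{s,j}<p_j\}.$$

These vectors are independent, have mean $x$, and have independent coordinates. Each coordinate has variance $(x^j-c^j)^2(1/p_j-1)\le\delta^2$. Hence $\mathrm{Var}\langle Y_s,v\rangle\le\delta^2$ for every unit vector $v$.

**Step 2: Pairwise tests.** For $y,y'\in\mathcal N$, say that $y$ *beats* $y'$ if $\|Y_s-y\|\le\|Y_s-y'\|$ for at least $m/2$ indices $s$. Let $\hat x$ minimize

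$$\mathrm{rad}(y')=\max\{\|y-y'\|: y\text{ beats }y'\}.$$

Choose $y_*\in\mathcal N$ with $\|y_*-x\|\le\delta$. One of $\hat x$ and $y_*$ beats the other, so

$$\|\hat x-y_*\|\le\max\{\mathrm{rad}(\hat x),\mathrm{rad}(y_*)\}=\mathrm{rad}(y_*).$$

Let $y\in\mathcal N$ with $\rho=\|y-y_*\|\ge4\delta$, and put $v=(y-y_*)/\rho$. If $\|Y_s-y\|\le\|Y_s-y_*\|$, then

$$\langle Y_s-x,v\rangle\ge\rho/2-\delta\ge\rho/4.$$

By Chebyshev's inequality this has probability at most $(4\delta/\rho)^2$. Therefore $y$ beats $y_*$ with probability at most $2^m(4\delta/\rho)^m=(8\delta/\rho)^m$.

**Step 3: Summing over scales.** At most $A2^{(i+1)d}$ points of $\mathcal N$ have $2^i\delta<\rho\le2^{i+1}\delta$. For $i\ge4$ we have $i+1\le5(i-3)$. By the choice of $m$,

$$\frac{\mathbb E\,\mathrm{rad}(y_*)^2}{\delta^2}\le256+\sum_{i\ge4}A\,2^{(i+1)(d+2)-(i-3)m}\le256+\sum_{i\ge4}2^{-(i-3)}=257 .$$

Thus $(\mathbb E\|\hat x-x\|^2)^{1/2}\le(\sqrt{257}+1)\delta\le18\delta$. ∎

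### B.2 Refinement by Address

**Lemma 2.** *Let $c\in\mathcal M$, $\delta,\gamma\in(0,1]$, and let $p\ge2$ be an integer. Let $\mathcal N$ be a maximal $\gamma\delta$-separated subset of $\mathcal M$. There is a random set $S$, independent of $x$, with $|S|\le C\gamma^{-d}$, and an estimate $\hat x\in\mathcal N$ computed from $(x^j)_{j\in S}$, such that for every $x\in\mathcal M$,*

$$\mathbb E\|\hat x-x\|^p\le C(\gamma\delta t^2)^p,\qquad t=\max\{1,\|x-c\|/\delta\}.$$

*Here $C=C(d,A,p)$.*

*Proof.* For each integer $i\ge0$ with $2^i\gamma\le1$, take a maximal $4^i\gamma\delta$-separated subset of $\mathcal M\cap B(c,2^i\delta)$. It has at most $A(2^i\gamma)^{-d}$ points. Let $E$ be the span of $c$ and all these points. Then $\dim E\le C\gamma^{-d}$.

Choose $i$ with $t\le2^i<2t$. If $2^i\gamma\le1$, then $x$ is within $4^i\gamma\delta$ of the $i$th subset. Otherwise $\|x-c\|\le2^i\delta<4^i\gamma\delta$. In both cases $\mathrm{dist}(x,E)\le4\gamma\delta t^2$.

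Apply Lemma 6 to $E$ independently $m=p+1$ times, obtaining estimates $Y_1,\dots,Y_m$. Let $S$ be the union of the sampled sets. Let $y_s$ be the point of $\mathcal N$ nearest to $Y_s$. Since $\|y_s-x\|\le2\|Y_s-x\|+\gamma\delta$, we have

$$\mathbb E\|y_s-x\|^2\le\rho^2,\qquad\rho=C\gamma\delta t^2 .$$

Among balls centered at one of the $y_s$ and containing more than half of them, choose one of least radius. Let $\hat x$ be its center. Suppose more than half of the $y_s$ lie within $u$ of $x$. Then the chosen radius is at most $2u$, and the chosen ball contains one of those points. This gives $\|\hat x-x\|\le3u$. Consequently

$$\mathbb P(\|\hat x-x\|>3u)\le2^m(\rho/u)^m\qquad(u\ge\rho).$$

Since $m>p$, integrating this tail proves the lemma. ∎

### B.3 Proof of Theorem 2

Put $\gamma=\epsilon^{1/(\beta L)}$ and fix any $c_0\in\mathcal M$. We construct estimates $c_1,\dots,c_L$, where $c_r$ belongs to a fixed maximal $\gamma^r$-separated subset $\mathcal N_r$ of $\mathcal M$. Each round uses fresh randomness. The output is $f(c_L)$.

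**Step 1: Part (a).** In round $r$, apply Lemma 1 with $c=c_{r-1}$ and $\delta=\gamma^r$. Then $\mathbb E\|c_r-x\|^2\le324\gamma^{2r}$ for all $r\ge0$. The expected number of tokens selected in each round is at most

$$2m(324\gamma^{-2}+1)\le650\,m\,\epsilon^{-2/(\beta L)}.$$

**Step 2: Part (b).** In round $r$, apply Lemma 2 with $c=c_{r-1}$, $\delta=\gamma^{r-1}$ and $p=p_r=2^{L-r+1}$. Put $t_r=\max\{1,\|c_r-x\|/\gamma^r\}$. Then $t_0=1$ and

$$\mathbb E\,t_r^{p_r}\le1+C\,\mathbb E\,t_{r-1}^{2p_r}=1+C\,\mathbb E\,t_{r-1}^{p_{r-1}}.$$

Hence $\mathbb E\|c_L-x\|^2\le C\gamma^{2L}$. At most $C\gamma^{-d}=C\epsilon^{-d/(\beta L)}$ tokens are selected in total.

**Step 3: Fixing the randomness.** In both cases Jensen's inequality gives

$$\mathbb E|f(c_L)-f(x)|^2\le\big(\mathbb E\|c_L-x\|^2\big)^\beta\le C\epsilon^2 .$$

Draw the randomness in advance for every round and each of its finitely many possible centers. Integrate the bounds over $Q$. By Markov's inequality, some draw has both squared error and expected cost at most three times these bounds. Fix such a draw.

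**Step 4: Realization by a transformer.** We check that the resulting procedures are programs in the sense of Appendix D. Store each net point by its indicator vector, so that its coordinates and its value under $f$ are affine functions of bits.

In Lemma 1, $p_j$ is found by $O(\log(2D))$ comparisons of $x^j-c^j$ with constants. Each $Y_s^j$ is then computed by affine operations and products with bits. In Lemma 2, the sampled sets and linear reconstruction maps are tabulated for each center.

A comparison of the distances from $Y_s$ to two fixed net points is affine in $Y_s$. Distances between net points are tabulated. Majorities, maxima and minimizers are found by comparisons.

Since $|\mathcal N_r|\le A\epsilon^{-d/\beta}$, the programs have length polynomial in $D$ and $1/\epsilon$. Let $\mathrm T_\kappa$ be the transformers given by Lemma 5. Their pointwise squared errors are at most $4$, and they read at most $LD$ tokens. By dominated convergence, their errors and budgets converge to those of the procedure. A sufficiently large $\kappa$ proves the theorem. In (b) the selection rule does not use the token's own value, so $\mathrm T_\kappa$ is addressed. ∎

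## C Proof of the Lower Bounds

### C.1 The Hard Distributions

Put

$$\lambda=2^{-1/d},\qquad W=\sum_{t\ge0}\lambda^{2t},\qquad K=\sqrt{5W},\qquad A_0(d)=2(2K)^d .$$

Call $\{x(\omega):\omega\in\{0,1\}^q\}$ a *tree set* if there are scales $1=\rho_0,\rho_1,\dots,\rho_{q-1}>0$ with $\rho_{t+1}\le\lambda\rho_t$ such that

$$\rho_t\le\|x(\omega)-x(\omega')\|\le K\rho_t$$

whenever $\omega$ and $\omega'$ first differ at index $t\in\{0,\dots,q-1\}$.

**Lemma 3.** *A tree set multiplied by $1/K$ satisfies Assumption 1 with $A=A_0(d)$. Every function on the rescaled set with values in $\{0,(\rho_{q-1}/K)^\beta\}$ satisfies Assumption 2.*

*Proof.* The diameter and Hölder bounds are immediate. The packing condition is invariant under scaling, so consider an $r$-separated subset of the unscaled set in a ball of radius $R$. Any two of its points first differ at an index in

$$I=\{t:r/K\le\rho_t\le2R\}.$$

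So the subset has at most $2^{|I|}$ points, and $|I|\le1+d\log_2(2KR/r)$. ∎

**Construction.** Fix $L$. Let $n=2^b$ be the least power of two with $n\ge\max\{32k,n_0\}$, where $n_0=n_0(L)$ is large. Set

$$D_0=1,\qquad D_r=b+nD_{r-1}\le(2n)^r.$$

Let $G=2^{b'}$ be the least power of two exceeding $32\ln(4D_L^2)$. Then $G\lesssim\log k$, and $G\le n$ by the choice of $n_0$.

We define random strings $\xi_r\in\{0,1\}^{D_r}$. The string $\xi_0$ is one uniform bit. The string $\xi_r$ consists of a uniform *label* $a\in\{0,1\}^b$, followed by $n$ *slots* of length $D_{r-1}$ indexed by the possible labels.

- Slot $a$ contains an independent copy of $\xi_{r-1}$.
- Every other slot contains the corresponding part of a fixed *background* $g_{r,u}\in\{0,1\}^{nD_{r-1}}$, where $u$ consists of the first $b'$ bits of $a$.

For a scale $s>0$, define amplitudes

$$\alpha_0=(1),\qquad \alpha_r=(1,\lambda,\dots,\lambda^{b-1},\ s\alpha_{r-1},\dots,s\alpha_{r-1}).$$

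Let $X_r$ be the coordinatewise product of $\alpha_r$ and $\xi_r$. We use two versions.

- In the *plain* version, all backgrounds are zero and $s=\frac12n^{-1/d}$.
- In the *masked* version, the backgrounds are given by Lemma 4(a), and $s=\frac12\min\{n^{-1/d},\,n^{-1/2}G^{-1/d}\}$.

**Lemma 4.** *(a) The backgrounds can be chosen so that the following holds for $1\le r\le L$. If $i\ne j$ are coordinates, $j$ lies in a slot, and $v,v'\in\{0,1\}$, then*

$$\mathbb P(\xi_r^i=v,\ \xi_r^j=v')\ge1/16.$$

*(b) In both versions, the support of $X_L$ is a tree set with smallest scale $s^L$.*

*Proof.* (a) Choose all background bits independently and uniformly. First consider the string $(a,g_{r,u})$, in which no slot is overwritten. We want each pattern $(v,v')$ to occur for at least a fraction $1/8$ of the labels. Hoeffding's inequality bounds the probability of failure as follows.

- If $i$ lies in a slot, we need at least $G/8$ successes in $G$ trials of probability $1/4$. Failure has probability at most $e^{-G/32}$.
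- If $i$ is one of the first $b'$ label bits, we need at least $G/8$ successes in $G/2$ fair trials. Failure has probability at most $e^{-G/16}$.
- If $i$ is another label bit, we need at least $G/4$ successes in $G$ fair trials. Failure has probability at most $e^{-G/8}$.

Since $4D_r^2e^{-G/32}<1$, some choice satisfies all conditions at level $r$. Overwriting slot $a$ affects $i$ or $j$ for at most two labels. This reduces each probability by at most $2/n\le1/16$.

(b) Index the support by the successive labels, outermost first, followed by the final bit. The scales are

$$1,\lambda,\dots,\lambda^{b-1},\ s,s\lambda,\dots,s\lambda^{b-1},\ \dots,\ s^L.$$

Successive ratios are at most $\lambda$, because $s\le\lambda^b$.

In the plain version, induction gives $\|X_r\|^2\le W+2Ws^2\le2W$. In the masked version, it gives $\|\alpha_r\|^2\le W+2Wns^2\le2W$. Thus, for two points with different outer labels, each slot contributes at most $2Ws^2$ to the squared distance.

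Suppose the outer labels first differ at index $t$. They contribute between $\lambda^{2t}$ and $W\lambda^{2t}$. If the backgrounds agree, at most two slots differ, contributing at most $4Ws^2\le4W\lambda^{2t}$. If the backgrounds differ, we are in the masked version and $t<b'$. The slots then contribute at most

$$2Wns^2\le2WG^{-2/d}\le2W\lambda^{2t}.$$

In both cases the distance lies in $[\lambda^t,K\lambda^t]$. Points with equal outer labels differ only inside one slot, where induction applies with the factor $s$. ∎

Let $Q$ be the law of $X_L/K$ and let $\mathcal M$ be its support. Let $f$ equal $(s^L/K)^\beta$ times the final bit. By Lemmas 3 and 4, both assumptions hold, and

$$\mathrm{Var}_Q(f)=\tfrac14(s^L/K)^{2\beta}. \tag{1}$$

### C.2 Proof of Theorem 1

**Step 1: Upper bounds.** Apply Theorem 2 with $\epsilon$ chosen so that the budget bound equals $k$. If $k$ is too small for this, then $k$ is bounded by a constant and $\mathrm T=0$ suffices. An addressed transformer with one attention block is static, which gives the static bound. For unrestricted attention, use (a) when $d\ge2$ and (b) when $d<2$.

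**Step 2: An isolation property.** Let $\mathrm T$ have budget at most $k$. By adding blocks with zero weights, we may assume it has exactly $L$ attention blocks. Write $a_1,\dots,a_L$ for the labels, outermost first. Let $J_0$ be the set of all coordinates of $X_L$. Let $J_r\subset J_{r-1}$ be the slot selected by $a_r$.

Conditional on $a_1,\dots,a_r$, the bits outside $J_r$ are fixed and those in $J_r$ are distributed as $\xi_{L-r}$. We will define *good* sequences $(a_1,\dots,a_r)$ so that the following holds on all inputs with these labels.

> $(\mathrm I_r)$ After $r$ attention blocks, the state of each token in $J_r$ is a function of its own bit. The state of every other token, including every hidden token, is constant.

The empty sequence is good and satisfies $(\mathrm I_0)$. Tokenwise maps preserve $(\mathrm I_r)$.

Suppose $(a_1,\dots,a_r)$ is good and $r<L$. Call a slot of $J_r$ *exposed* if one of its tokens is read in attention block $r+1$ on some input with these labels. This notion depends only on $a_1,\dots,a_r$. Declare $(a_1,\dots,a_{r+1})$ good if slot $a_{r+1}$ is not exposed.

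Given such a sequence, every token outside $J_{r+1}$ enters the block in a constant state. No token in $J_{r+1}$ receives attention from another token. Each token's update therefore involves only its own state and constant states. This proves $(\mathrm I_{r+1})$.

**Step 3: Unrestricted attention.** Use the masked version, and condition on a good sequence $(a_1,\dots,a_r)$. Suppose that token $i$ reads a token $j$ in a slot of $J_r$ on some input. By $(\mathrm I_r)$, this attention weight depends only on the bits at $i$ and $j$. If $i\notin J_r$, it depends only on the bit at $j$. By Lemma 4(a), the same bit values occur with conditional probability at least $1/16$. So $j$ is read with at least that probability, and

$$\#\{\text{exposed slots}\}\le16\,\mathbb E\big[\,|S_{r+1}|\ \big|\ a_1,\dots,a_r\big]. \tag{2}$$

The next label is uniform on the $n$ slots. Summing (2) over the step at which goodness first fails gives

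$$\mathbb P\big((a_1,\dots,a_L)\text{ is not good}\big)\le\frac{16}{n}\sum_{r=1}^L\mathbb E|S_r|\le\frac12 .$$

Conditional on a good sequence of length $L$, the output is constant, because the last token is hidden. The final bit is still uniform. Hence

$$\|\mathrm T-f\|_{L^2(Q)}^2\ge\tfrac12\mathrm{Var}_Q(f). \tag{3}$$

For $d\ge2$ we have $s\gtrsim k^{-1/2}(\log k)^{-1/d}$. For $d<2$ we have $s\gtrsim k^{-1/d}$. Equations (1) and (3) give the lower bounds on $\mathcal E_{\rm all}$.

**Step 4: Addressed attention.** Use the plain version, for which $s\asymp k^{-1/d}$. We claim that a good sequence $(a_1,\dots,a_r)$ determines $S_1,\dots,S_{r+1}$. The set $S_1$ is constant. Inductively, the sequence determines $S_1,\dots,S_r$, and these sets avoid $J_r$. It therefore determines the values on them, and hence $S_{r+1}$.

At most $|S_{r+1}|$ slots are exposed. So (2) and (3) hold again, and $\mathcal E_{\rm addr}(k,L)\gtrsim k^{-2\beta L/d}$.

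**Step 5: Static attention.** Use the plain version with one level. At most $k$ slots meet $\bigcup_rS_r$. For every other label, the argument of Step 2 shows that the output does not depend on the final bit, at any depth. Thus (3) holds with $\mathrm{Var}_Q(f)\asymp k^{-2\beta/d}$. ∎

### C.3 Proof of Theorem 3

Take any of the tree sets above, constructed with parameter $d'$. Then $\lambda=2^{-1/d'}$ satisfies $\lambda^d<1/2$. Define

$$z(\omega)=\sum_t\rho_t\,\omega_t\,e_{1+(t\bmod d)}\in\mathbb R^d .$$

If $\omega$ and $\omega'$ first differ at $t$, then

$$\left(1-\frac{\lambda^d}{1-\lambda^d}\right)\rho_t\le\|z(\omega)-z(\omega')\|\le\frac{\rho_t}{1-\lambda}.$$

Rescale these points and lift them to a hemisphere of $\mathbb S^d$. This gives a finite set $Z\subset\mathbb S^d$ and a bijection $F$ from $Z$ to the tree set, with bi-Lipschitz constant at most $C=C(d,d')$.

By Kirszbraun's theorem, $F$ and $F^{-1}$ have $C$-Lipschitz extensions $F_1:\mathbb R^{d+1}\to\mathbb R^D$ and $F_2:\mathbb R^D\to\mathbb R^{d+1}$. We may take the extensions smooth and $2C$-Lipschitz. To do so, mollify at a small scale and correct the finitely many prescribed values with fixed disjoint bump functions. Set

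$$\Psi(z)=\big(F_1(z),\ z-F_2(F_1(z))\big).$$

This map is smooth and Lipschitz, and has the smooth Lipschitz left inverse $(y,w)\mapsto w+F_2(y)$. It therefore embeds $\mathbb S^d$ smoothly, with bi-Lipschitz constant depending only on $d,d'$. On $Z$ it equals $(F,0)$.

Rescale $\Psi(\mathbb S^d)$ by a constant so that its diameter is at most $1$. It inherits the packing condition from $\mathbb S^d$. Keep the uniform distribution on the embedded tree set. Rescale $f$ by the corresponding constant and extend it by

$$x\mapsto\min\Big\{1,\ \min_y\big(f(y)+\|x-y\|^\beta\big)\Big\},$$

where $y$ ranges over that finite set. This extension satisfies Assumption 2. The $d+1$ new tokens vanish on the support of $Q$, so Appendix C.2 applies with these tokens outside $J_0$. ∎

### C.4 Proofs of the Corollaries

*Proof of Corollary 1.* For the upper bound, apply Theorem 2(a) with

$$L=\left\lfloor\frac{k}{4C(1+d+\log A)}\right\rfloor,\qquad\epsilon=2^{-\beta L}.$$

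If $L=0$, use $\mathrm T=0$.

For the lower bound, put $q=\lceil8k\rceil$ and $x(\omega)=K^{-1}(\lambda^t\omega_t)_{t<q}$, with $\omega$ uniform. This is a rescaled tree set. Let $f$ be $(\lambda^{q-1}/K)^\beta$ times the parity bit of $\omega$.

Process the attention blocks in order. At each block, reveal every unrevealed bit whose token is read on some input consistent with the bits revealed earlier. As in Step 2 of Appendix C.2, the following remains true conditional on the revealed bits. The unrevealed bits are independent and uniform, the state of each unrevealed token depends only on its own bit, and all other states are constant.

Each newly revealed token is read with conditional probability at least $1/4$, since the relevant weight depends on at most two unrevealed bits. So the expected number of revealed bits is at most $4k\le q/2$. With probability at least $1/2$, some bit is never revealed. The output is then conditionally constant and the parity is conditionally uniform. The squared error is at least

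$$\tfrac18(\lambda^{q-1}/K)^{2\beta}\ge\frac{2^{-16\beta k/d}}{8K^2}.\qquad∎$$

*Proof of Corollary 2.* Use the masked version. The lower bound is (3). An addressed procedure reads the $L$ labels in successive rounds and then reads the final bit. It uses $Lb+1=O(\log k)$ tokens. The support is finite, so Lemma 5 realizes the procedure exactly for large $\kappa$. ∎

## D Building Blocks of Transformer Neural Networks

A *program* is a finite sequence of operations of three kinds: an affine combination of earlier values, a test $\mathbf 1\{t>0\}$, and the product of a bit with a value.

An *$L$-round procedure* selects token $j$ in round $r$ when a bit $\varphi_{r,j}(x^j,\tau_1,\dots,\tau_{r-1})$ equals one. Here

$$\tau_r=\sum_{j\text{ selected in round }r}(e_j,\ x^je_j)\in\mathbb R^{2D}$$

is the transcript of round $r$. The output is $\psi(\tau_1,\dots,\tau_L)\in[-1,1]$.

**Lemma 5 (Simulation).** *Suppose that $\psi$ and all $\varphi_{r,j}$ are computed by programs. There are transformers $\mathrm T_\kappa$, $\kappa\ge1$, with $|\mathrm T_\kappa|\le1$ and the following properties.*

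1. *They have $L$ single-head attention blocks and one hidden token. Their size is polynomial in $D$, $L$ and the total program length, and does not depend on $\kappa$.*
2. *For each $x$ and all sufficiently large $\kappa$, the output and the sets $S_r(x)$ agree with those of the procedure.*
3. *If no program $\varphi_{r,j}$ uses its first argument, every $\mathrm T_\kappa$ is addressed.*

*Proof.* Convert each program to a ReLU network by replacing

$$\mathbf 1\{t>0\}\quad\text{with}\quad\sigma(\kappa t)-\sigma(\kappa t-1),$$

and replacing the product of a bit $v$ and a value $t$ with

$$\sigma\big(t-\kappa(1-v)\big)-\sigma\big(-t-\kappa(1-v)\big).$$

Values are carried between layers as $\sigma(t)-\sigma(-t)$. On a fixed argument, including $t=0$, each replacement is exact for large $\kappa$. By induction over the operations, the same holds for a whole program.

Let the positional encoding supply a constant row equal to $1$, together with $D$ rows holding $e_j$ at input token $j$ and zero at the hidden token. An initial block without heads writes $x^je_j$ and a *flag* $\varphi_{1,j}$ into fresh rows of token $j$. A shared FFN can do this by evaluating all $D$ selection programs on the token's own value and using $e_j$ to choose the result. The hidden token has flag zero.

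In attention block $r$, use the constant row as query, the flag as key, and $(e_j,x^je_j)$ as value. Write the result into $2D$ fresh rows. For large $\kappa$, exactly the selected tokens are read, and every token receives $\tau_r$. The following FFN uses its residual connection to replace the flag by $\varphi_{r+1,j}$. The last FFN instead adds $\psi$, clipped to $[-1,1]$, to the first row. That row is zero at the hidden token. This proves properties 1 and 2.

Under the hypothesis of property 3, for every $\kappa$ the flags depend only on positions and earlier transcript rows. By induction, those rows depend only on previously read tokens. Hence $\mathrm T_\kappa$ is addressed. ∎

## E Other Lemmas

The following is the main theorem of Dolbeault and Cohen (2022), specialized to the uniform measure on $\{1,\dots,D\}$. The reconstruction map is weighted least squares.

**Lemma 6 (Sampling a subspace).** *There is an absolute constant $C$ with the following property. For every subspace $E\subset\mathbb R^D$ there are a random set $S\subset\{1,\dots,D\}$ with $|S|\le C\dim E$ and a random linear map $R:\mathbb R^S\to E$ such that*

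$$\mathbb E\big\|x-R\big((x^j)_{j\in S}\big)\big\|^2\le C\,\mathrm{dist}(x,E)^2\qquad\text{for all }x\in\mathbb R^D .$$
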